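# EMBEDDING DIMENSION AND NEARLY LINEAR TIME PREDICTION FOR NOISY NON-LINEAR STATE SPACE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study scalar signals generated by an unknown $p$-dimensional state space model with Gaussian state and observation noises. The state and observation maps are arbitrary bounded measurable functions. We determine, up to constant factors, how many consecutive samples are needed before their joint density fixes the optimal predictor. At accuracy $\delta$ this number is of order $(\log(1/\delta)/\log\log(1/\delta))^{p/(p+1)}$. No genericity or observability condition is involved. Because this length is sublogarithmic, a tree-structured histogram of such windows is small, and one linear regression extrapolates it to the full memory of the signal. From $N$ samples the resulting predictor attains excess mean square error $N^{-1+o(1)}$ in one pass, using $N^{1+o(1)}$ operations and $N^{o(1)}$ storage. It needs to know neither $p$ nor the noise levels.

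**Keywords:** non-linear prediction, delay embedding, state noise, tree-structured histograms, observable operators, completely positive maps.

## 1 Introduction

Most non-parametric predictors of non-linear signals begin by grouping successive samples into delay vectors. The usual justification is Takens' theorem [19]: for a generic noiseless system of dimension $p$, a window of $2p+1$ samples determines the state. The delay vectors can then be processed by nearest neighbor rules [8] or, more cheaply, by trees.

Our starting point is the paper of Michel, Hero and Badel [14]. They posit a non-linear state space model with both state and observation noise, build a tree-structured histogram of the delay vectors, and read a predictor from it. Their aim is near-optimal prediction at low complexity. They leave aside convergence as the record grows, and they note that the size of the tree is exponential in the window length.

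Takens' theorem does not apply to their model. No finite window determines the state, and the optimal predictor generally depends on the entire past. This raises two questions. How long must a window be for its *density* to determine the optimal predictor? Can that predictor be learned at about the cost of reading the data? We answer both for bounded maps and Gaussian noises. The contributions, and their relation to earlier work, are as follows.

1. Theorem 1 gives the required window length, with matching upper and lower bounds. Earlier noisy embedding results study noise amplification in state reconstruction [6], treat the realization of the forcing as given [18], or identify finitely many parameters [20]. A hidden Markov model with $d$ states is classically determined by windows of length $O(d)$ [16]. That result concerns exact equality and finite rank. Here the rank may be infinite and the densities agree only approximately.

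2. Theorem 2 gives a predictor with excess mean square error (MSE) $N^{-1+o(1)}$ and running time $N^{1+o(1)}$. The error exponent is the best possible. Han, Jiang and Wu [9] obtain prediction risk $O(\log N/N)$ for finite hidden Markov models without assuming mixing. Their running time is a power of $N$ whose exponent is quadratic in the number of states. The general short memory method of Sharan *et al.* [17] has a logarithmic rate. Dogariu *et al.* [7] give an efficient algorithm for non-expansive non-linear systems, with a bound that depends on an observability constant.

3. The algorithm belongs to the family of observable operator and spectral methods [12, 11], in their regression form [10]. The standard guarantees, including those for non-parametric emissions [13], involve a finite rank and a smallest singular value. Ours is uniform over the model class and involves neither. We use the fact that Gaussian noise makes a transfer operator nearly of low rank, which Braverman, Grigo and Rojas [4] exploited to compute invariant measures of known systems.

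4. Both theorems rest on an inequality for completely positive maps (Theorem 3), which limits how long information can stay hidden in the state. Its proof compares two norms, an idea suggested by Bochi's inequalities for matrix products [3]. It also uses the parallel sum inequality [1, 2].

Section 2 states the model and the embedding theorem. Section 3 describes the predictor, its error and its cost. Section 4 presents the operator inequality, and Section 5 gives the example behind the lower bound. The remaining proofs are in the Appendix.

## 2 Problem statement

### 2.1 Signal model

We observe $x(t)\in\mathbb R$, where

$$S(t)=U(t)+\varepsilon(t),\qquad x(t)=g(t)+\eta(t),\qquad (g(t),U(t+1))=(G(S(t)),F(S(t))).\tag{1}$$

The noises $\varepsilon(t)\sim\mathcal N(0,I_p)$ and $\eta(t)\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are white and independent, with densities $\phi_p$ and $\phi_\sigma$. Any non-singular state noise covariance reduces to $I_p$ by a change of coordinates. The maps $F$ and $G$ are measurable, with $\|F\|\le R$ and $|G|\le R$.

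We also allow *randomized* models. In these, $(g(t),U(t+1))$ is drawn from a kernel $\Pi(S(t),\cdot)$ supported on $\{|g|\le R,\ \|u\|\le R\}$. Let $\mathcal M$ be the class of all such models. The letters $c,C$ denote positive constants that depend only on $(p,R,\sigma)$ and may change from line to line.

There is a probability density $\nu_0$ such that

$$\phi_p(s-u)\ge c\,\nu_0(s)\qquad\text{for all }\|u\|\le R.\tag{2}$$

By Doeblin's coupling, every model has a unique stationary law and forgets its initial state after $j$ steps, up to total variation $(1-c)^j$. All signals below are stationary.

For a window $y$ of any length, $f(y)$ is its density. We write $f(y|s)$ for its density given that the state at its first sample is $s$. The optimal predictor $\mu(y)$ is the conditional mean of the next sample. It satisfies $|\mu|\le R$.

### 2.2 Reconstruction from a finite window

For two models $\theta,\theta'$, with primes marking quantities of the second, define

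$$H_\ell^2(\theta,\theta')=\int_{\mathbb R^\ell}\big(\sqrt f-\sqrt{f'}\big)^2,\qquad \Delta_j=\int_{\mathbb R^j}(\mu-\mu')^2f,\qquad \Delta(\theta,\theta')=\limsup_{j\to\infty}\Delta_j .$$

The first quantity is the squared Hellinger distance between the laws of the delay vectors. It is non-decreasing in $\ell$. The last is the steady state excess MSE incurred when the optimal predictor of $\theta'$ is run on a signal from $\theta$. Put

$$\hat p(\delta)=\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^{p/(p+1)}.$$

**Theorem 1.** *For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon,\delta_\epsilon>0$, depending only on $(\epsilon,p,R,\sigma)$, such that the following hold for $\delta<\delta_\epsilon$.*

*(a) If $\ell\ge C_\epsilon\,\hat p(\delta)$, then for all $\theta,\theta'\in\mathcal M$,*
$$H_\ell^2(\theta,\theta')\le\delta\quad\Longrightarrow\quad\Delta(\theta,\theta')\le\delta^{1-\epsilon}.$$

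*(b) If $\ell\le c_\epsilon\,\hat p(\delta)$, there are two models (1) with $C^\infty$ maps such that $H_\ell^2(\theta,\theta')\le\delta$ and $\Delta(\theta,\theta')\ge\delta^{\epsilon}$.*

Thus a constant factor in the window length takes the worst case accuracy exponent from nearly $0$ to nearly $1$. In this sense $\hat p(\delta)$ is the embedding dimension of the noisy model. The theorem concerns the predictor and makes no claim that $F$ and $G$ can be identified.

## 3 Growing and Extrapolating the Tree

The predictor is computed from $x(1),\dots,x(N)$. Its parameters depend on $N$ alone:

$$\Lambda=\lceil\log N\rceil,\quad\kappa=\lceil\log\Lambda\rceil,\quad b=\kappa^5,\quad n=\lceil\Lambda/\kappa^7\rceil,\quad\ell=nb,\quad k=\kappa^3,\quad L=k\ell.\tag{3}$$

A *block* is a run of $b$ samples, and a *segment* is a run of $n$ blocks. Let $f_j$ be the density of $j$ consecutive segments. We estimate $f_3$, whose window has length $o(\log N)$. We then extrapolate to $f_k$, whose window has length $L\sim\log N\log\log N$.

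For a positive function $\lambda$ of one block and a function $q$ of $j$ blocks, define

$$\|q\|_\lambda^2=\int\frac{q(w_1,\dots,w_j)^2}{\lambda(w_1)\cdots\lambda(w_j)}\,dw_1\cdots dw_j .$$

If $\lambda$ is a probability density, integrating out a block does not increase this norm, by the Cauchy–Schwarz inequality.

### 3.1 The tree-structured histogram

Divide $[-\Lambda,\Lambda)$ into $2\Lambda^4$ intervals of length $\Lambda^{-3}$. A *cell* is a product of such intervals. The cells of $\mathbb R^{3\ell}$ are the leaves of a tree whose $t$-th level splits on the $t$-th sample.

Each cell carries its orthonormal product Legendre polynomials of degree less than $\Lambda$ in each variable. Let $\mathcal V$ be the span of these functions for one segment, so that $\dim\mathcal V=(2\Lambda^5)^\ell$.

Take $N_1=\lfloor N/(2\Lambda^2)\rfloor-1$ training windows of three segments each, starting at times $1,\ 1+2\Lambda^2,\ 1+4\Lambda^2,\dots$. Call a leaf *occupied* if it receives at least $\Lambda^2$ windows. Let $\bar\psi$ denote the average of a basis function $\psi$ over all training windows, and set

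$$\hat f_3=\sum_{\psi\text{ on occupied leaves}}\bar\psi\,\psi,\qquad\hat f_2(y_1,y_2)=\int\hat f_3(y_1,y_2,y_3)\,dy_3 .$$

We also form a histogram $\hat\lambda$ of the first blocks of the training windows. On each cell of $\mathbb R^b$ it equals $(1+\text{count})/(N_1\times\text{volume})$.

### 3.2 Extrapolation rule

Rescale the basis of $\mathcal V$ to be orthonormal for $\|\cdot\|_{\hat\lambda}$. Arrange the coefficients of $\hat f_2$ and $\hat f_3$ in matrices $\mathbf H_2$ and $\mathbf H_3$. In both, the columns correspond to the first segment and the rows to the remaining ones. Ridge regression gives

$$\hat A=\mathbf H_3\mathbf H_2^T(\mathbf H_2\mathbf H_2^T+\tau^2I)^{-1},\qquad\tau=\Lambda^{10\ell}N^{-1/2}.\tag{4}$$

This operator maps functions of one segment to functions of two. Define

$$\tilde f_2=\hat f_2,\qquad\tilde f_{j+1}=(I\otimes\hat A)\tilde f_j,$$

where $\hat A$ acts on the last segment. If $z$ is the vector of the last $L-1$ samples, the prediction is

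$$\hat x(N+1)=\frac{\int x\,\tilde f_k(z,x)\,dx}{\int\tilde f_k(z,x)\,dx},\tag{5}$$

clipped to $[-\Lambda,\Lambda]$. It is set to $0$ when the denominator vanishes.

### 3.3 A bound on the excess MSE

**Theorem 2.** *Let $\epsilon_N=30/\log\log N$. For $N\ge N_0(p,R,\sigma)$ and every model in $\mathcal M$,*

$$E\big[(x(N+1)-\hat x(N+1))^2\big]-E\big[(x(N+1)-\mu(x(1),\dots,x(N)))^2\big]\le N^{-1+\epsilon_N}.$$

*The prediction is computed in one pass, with at most $N^{1+\epsilon_N}$ operations (arithmetic, comparisons and square roots) and $N^{\epsilon_N}$ stored numbers.*

No predictor has worst case excess $o(1/N)$. Indeed, constant maps $G$ already give the problem of estimating a bounded Gaussian mean.

### 3.4 Computational cost

The function $\tilde f_k$ is never stored. If $y_1,\dots,y_{k-1}$ are the complete segments of $z$, we proceed as follows.

```
1. drop each training window down the tree; update counts and coefficients
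2. discard unoccupied leaves and form f2_hat, f3_hat, lambda_hat
3. compute A_hat from (4)
4. q <- f2_hat(y_1, .)
5. for j = 2, ..., k-1:   q <- (A_hat q)(y_j, .)
6. insert the last l-1 samples in q and evaluate (5)
```

Step 1 costs $\Lambda^{(3+o(1))\ell}$ operations per window. The other steps cost $\Lambda^{(20+o(1))\ell}$ in total, and the storage is $\Lambda^{(15+o(1))\ell}$. Since

$$\Lambda^\ell=N^{(1+o(1))/\log\log N},\tag{6}$$

this proves the cost assertions of Theorem 2. Each further prediction repeats only steps 4–6.

## 4 Window Reduction via Observable Operators

### 4.1 A linear representation of the densities

Fix any block length $b$. Let $h_\alpha$, $\alpha\in\mathbb N^p$, be the orthonormal Hermite polynomials. In $L^2(\phi_p)$, uniformly for $\|u\|\le R$,

$$\phi_p(s-u)/\phi_p(s)=\sum_\alpha h_\alpha(s)\,u^\alpha/\sqrt{\alpha!}.$$

For a block $w=(x_1,\dots,x_b)$ define a matrix on the space of square summable sequences by

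$$M(w)_{\alpha\beta}=(\alpha!\,\beta!)^{-1/4}\int\phi_p(s)h_\alpha(s)\,E\Big[U(b+1)^\beta\prod_{t=1}^b\phi_\sigma(x_t-g(t))\,\Big|\,S(1)=s\Big]ds .$$

Let $\mathbf f(y)$ have entries $(\alpha!)^{-1/4}\int\phi_p(s)h_\alpha(s)f(y|s)\,ds$. The expansion gives $\mathbf f(w,y)=M(w)\mathbf f(y)$ and $f(y)=a^T\mathbf f(y)$, where $a_\alpha=(\alpha!)^{-1/4}E[U(1)^\alpha]$ and $\|a\|\le C$. For the empty window, $\mathbf f$ is the coordinate vector $v=e_0$. Therefore

$$f(w_1,\dots,w_j)=a^TM(w_1)\cdots M(w_j)\,v.\tag{7}$$

Normalization gives $\int M(w)v\,dw=v$, and stationarity gives $\int a^TM(w)\,dw=a^T$. Define the future and past operators

$$\mathcal F_j\xi=\xi^TM(w_1)\cdots M(w_j)v,\qquad\mathcal P_j\xi=a^TM(w_1)\cdots M(w_j)\xi .$$

Each sends a vector $\xi$ to a function of $j$ blocks.

### 4.2 An inequality for completely positive maps

We need to show that a vector which is almost invisible through $\mathcal F_n$ stays almost invisible through $\mathcal F_j$ for $j>n$. The following inequality is the main step. It does not depend on the dimension of the space.

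**Theorem 3.** *Let $\Phi(X)=\int B_wXB_w^T\,dw$ act on the bounded operators of a separable real Hilbert space. Suppose that*

$$\Phi(I)\le\tfrac12\big(P+e^{-\gamma}(I-P)\big),$$

*where $P$ is an orthogonal projection of rank $d\ge1$ and $\gamma\ge3$. Let $Q$ be a multiple of $I$ plus a compact self-adjoint operator, with $e^{-\Lambda}I\le Q\le I$ and $\Phi(Q)\le Q$. Then, for an absolute constant $A_0$,*

$$\sum_{j\ge0}\Phi^j(Q)\le A_0\,(d+\Lambda/\gamma)\,Q .$$

Informally, a hidden perturbation has $\Lambda$ logarithmic scales to cross. It can take about $d$ steps through the weakly damped directions, and every other step costs $\gamma$ scales. For Hermite degrees below $m$ we will have $d\le m^p$ and $\gamma\asymp m\log m$. Balancing $d$ against $\Lambda/\gamma$, with $\Lambda=\log(1/\delta)$, yields $\hat p(\delta)$.

## 5 An Example Requiring Long Windows

We construct a randomized model whose short windows are exactly white. It carries a weak parity constraint around a long cycle. Hiding a parity in a hidden Markov model is a known device [15]. The issue here is the price of transporting it through the state noise.

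Let $m\ge2$, $r=m^p$ and $a_*=\min(1,R/(2\sqrt p))$. Let $\nu$ be the law of a vector with $p$ independent coordinates distributed as $\sqrt m\arcsin(a_*\cos\vartheta/\sqrt m)$, with $\vartheta$ uniform on $[0,\pi]$. It is supported in $\{\|u\|\le R\}$.

If $T_j$ is the Chebyshev polynomial, the functions

$$1,\qquad\sqrt2\,T_j\big(a_*^{-1}\sqrt m\,\sin(u/\sqrt m)\big),\quad1\le j<m,$$

are orthonormal for one coordinate. Their products give $r$ functions $\chi_0=1,\chi_1,\dots,\chi_{r-1}$, orthonormal for $\nu$.

Each $\chi_i$ is a trigonometric polynomial with frequencies $\|\omega\|^2\le pm$, whose coefficients have absolute sum at most $(Cm)^{pm}$. Multiplying each coefficient by $e^{\|\omega\|^2/2}$ gives a function $\tilde\chi_i$ with

$$E\,\tilde\chi_i(u+\varepsilon)=\chi_i(u),\qquad\sup|\tilde\chi_i|\le(Cm)^{pm}.$$

Let $\theta'$ draw $g$ uniformly from $\{-R,R\}$ and $u$ from $\nu$, independently of each other and of $s$. Its output is i.i.d., and $\mu'=0$. Let $\theta$ have the kernel whose density with respect to that of $\theta'$ is

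$$1+\beta\,\frac gR\sum_{i=0}^{r-1}\tilde\chi_i(s)\,\chi_{i+1}(u),\qquad\text{indices modulo }r.\tag{8}$$

This is non-negative for some $\beta\ge e^{-Cm\log m}$. Averaging over $g$ removes the second term, so (8) is a probability density and $U(t)$ has stationary law $\nu$.

To find the law of $g(1),\dots,g(j)$, multiply $j$ copies of (8) and integrate over the states under $\theta'$. Write the term $1$ as $\tilde\chi_0\chi_0$ and use

$$E[\chi_{i'}(U)\,\tilde\chi_i(U+\varepsilon)]=\mathbf 1\{i=i'\}.$$

The surviving terms are the walks from $0$ to $0$ on $\mathbb Z_r$ that at each step either stay at $0$ or advance by one. For $j<r$ only the constant walk survives. For $j=r$ the full cycle also contributes, with the term $\beta^r\prod_t(g(t)/R)$. Hence

$$H_{r-1}^2(\theta,\theta')=0,\qquad E_\theta[x(1)\cdots x(r)]=(\beta R)^r .$$

In the last expectation, replace $x(r)$ by its conditional mean given any $j\ge r-1$ preceding samples. Cauchy–Schwarz gives $(\beta R)^{2r}\le\Delta_j\,(R^2+\sigma^2)^{r-1}$. Thus

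$$\Delta(\theta,\theta')\ge\exp(-Cm^{p+1}\log m).\tag{9}$$

The randomization is removed in the Appendix.

## 6 Conclusions

For bounded state space models with Gaussian noises, the window length that determines the optimal predictor is of order $\hat p(\delta)$. Since this is well below $\log(1/\delta)$, the exponential growth of a tree with its dimension costs only a factor $N^{o(1)}$. This permits a nearly optimal error rate in nearly linear time.

The results are asymptotic. The constants deteriorate as the noise levels decrease, and the choices (3) were made for the proof rather than for practice. Unbounded maps and singular state noise, which arise when a threshold autoregression is written in companion form, are not covered. The smallest overhead $N^{o(1)}$ attainable by a fast algorithm also remains open.

## Appendix

We first prove Theorem 3, then four lemmas, and finally Theorems 1 and 2.

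**Proof of Theorem 3**

Put $Y=Q^{-1}$ and define

$$T(X)=Y^{1/2}\,\Phi(Q^{1/2}XQ^{1/2})\,Y^{1/2},\qquad Y_s=Y^{1/2}\big(P+e^{-s}(I-P)\big)Y^{1/2},\quad0\le s\le\gamma .$$

Then $T(X)=\int\tilde B_wX\tilde B_w^Tdw$ with $\tilde B_w=Y^{1/2}B_wQ^{1/2}$. The hypotheses give $T(I)\le I$ and $T(Y)\le Y_\gamma/2$. The operators $Y_s$ decrease from $Y_0=Y$, and their spectra lie in $[e^{-\gamma},e^\Lambda]$. Each is a multiple of $I$ plus a compact operator, so it has an orthonormal eigenbasis.

Fix a unit vector $\xi$ and an integer $J$. Define a positive trace class operator $\rho$ by

$$\operatorname{tr}(\rho X)=\sum_{j<J}\langle\xi,T^j(X)\xi\rangle .$$

Since $T^j(I)=Y^{1/2}\Phi^j(Q)Y^{1/2}$, it suffices to prove $\operatorname{tr}\rho\le A_0(d+\Lambda/\gamma)$.

*Step 1: each spectral octave has bounded mass.* For $\zeta>0$ and $X\ge0$ let $h_\zeta(X)=X(X+\zeta)^{-1}$. Then

$$\langle x,h_\zeta(X)x\rangle=\min_y\big\{\zeta^{-1}\langle y,Xy\rangle+\|x-y\|^2\big\},$$

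so $h_\zeta$ is operator monotone. Use $\tilde B_w^Ty$ as a trial vector for $\tilde B_w^Tx$, integrate in $w$, and apply $T(I)\le I$. This gives

$$T(h_\zeta(Y))\le h_\zeta(T(Y))\le h_\zeta(Y_\gamma/2).$$

By telescoping, $\operatorname{tr}\rho\,(X-T(X))\le1$ whenever $0\le X\le I$. Hence

$$\operatorname{tr}\rho\,[h_\zeta(Y)-h_\zeta(Y_\gamma/2)]\le1.\tag{10}$$

By monotonicity, $\operatorname{tr}\rho\,[h_\zeta(Y_s)-h_\zeta(Y_s/2)]\le1$ for every $s$. The scalar function $h_\zeta(y)-h_\zeta(y/2)$ is non-negative, and is at least $1/6$ on $[\zeta,2\zeta]$. So, in an eigenbasis of $Y_s$ with eigenvalues $y_i$,

$$\sum_{i:\ \zeta\le y_i\le2\zeta}\rho_{ii}\le6\qquad\text{for all }\zeta>0.\tag{11}$$

*Step 2: an upper bound on the logarithmic drop.* For $y\in[e^{-\gamma},e^\Lambda]$, direct integration gives

$$\Big|\int_{e^{-\gamma}}^{e^\Lambda}h_\zeta(y)\,\frac{d\zeta}\zeta-\log y-\gamma\Big|\le\log2 .$$

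Inequality (10) remains true with $Y_\gamma$ in place of $Y_\gamma/2$. Integrating it against $d\zeta/\zeta$ yields

$$\operatorname{tr}\rho\,(\log Y-\log Y_\gamma)\le\Lambda+\gamma+(2\log2)\operatorname{tr}\rho.\tag{12}$$

*Step 3: a lower bound on the drop.* We have

$$\frac{dY_s}{ds}=-Y_s+Y^{1/2}PY^{1/2}=Y_s^{1/2}(V_s-I)Y_s^{1/2},$$

where $0\le V_s\le I$ and $V_s$ has rank $d$. Apply the formula $d\log X=\int_0^\infty(X+\zeta)^{-1}\,dX\,(X+\zeta)^{-1}d\zeta$ in the eigenbasis of $Y_s$. It gives

$$\frac d{ds}\operatorname{tr}(\rho\log Y_s)=-\operatorname{tr}\rho+\sum_{i,j}\rho_{ij}\,k_{ij}\,(V_s)_{ij},\qquad k_{ij}=\frac{u_{ij}}{2\sinh(u_{ij}/2)} .$$

Here $u_{ij}=\log(y_i/y_j)$, and $k_{ij}=1$ when $u_{ij}=0$.

Since $k_{ij}$ decays exponentially in $|u_{ij}|$, (11) gives $\sum_jk_{ij}\rho_{jj}\le A_1$ for an absolute constant $A_1$. Positivity of $\rho$ gives $|x_ix_j\rho_{ij}|\le\frac12(x_i^2\rho_{jj}+x_j^2\rho_{ii})$. So for every unit vector $x$,

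$$\sum_{i,j}|x_ix_j\rho_{ij}|\,k_{ij}\le A_1 .$$

Expanding $V_s$ in its $d$ eigenvectors, the derivative is at most $-\operatorname{tr}\rho+A_1d$.

Integrating over $[0,\gamma]$ and comparing with (12), we obtain

$$(\gamma-2\log2)\operatorname{tr}\rho\le A_1d\gamma+\Lambda+\gamma .$$

Since $\gamma\ge3$, the theorem follows. □

**Lemma 1.** *There is a function $Z_n(y)=\exp(C(n+\sqrt n\,\|y\|))$ and there are constants $C_1,C_2$ such that the following hold for all models in $\mathcal M$ and windows $y\in\mathbb R^j$.*

*(a) If $y$ is cut into at most $n$ consecutive pieces $y^i$, then $Z_n(y)^{-1}\le f(y)/\prod_if(y^i)\le Z_n(y)$.*

*(b) $\int f(y|s)^2/f(y)\,dy\le C$ for every $s$.*

*(c) $\Pr(\|y\|^2>C_1j)\le e^{-j}$. If $j,n\le3\Lambda$ and $\mathcal B=\{\|y\|^2\le C_2\Lambda\}$, then $Z_n\le e^{C\sqrt{n\Lambda}}$ on $\mathcal B$ and $\int_{\mathcal B^c}Z_nf\le e^{-2\Lambda}$.*

*(d) If $\|y\|^2\le C_1j$, then $|\mu(y^0,y)-\mu(y)|\le Ce^{-cj}$ for every preceding window $y^0$.*

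**Proof of Lemma 1**

Let $\omega(y)=\log\sup_{s,s'}f(y|s)/f(y|s')$, with $\omega=0$ for the empty window. Suppose that $q>0$ satisfies $\sup q\le e^\omega\inf q$, and put $\bar q(u)=E\,q(u+\varepsilon)$. For $\|u\|,\|u'\|\le R$, a Gaussian change of measure and Cauchy–Schwarz give

$$\bar q(u)\le e^{2R^2}\big(E\,q(u'+\varepsilon)^2\big)^{1/2}\le e^{2R^2+\omega/2}\,\bar q(u').$$

Take $q=f(y_2,\dots,y_j|\cdot)$, so that $f(y|s)=\int\phi_\sigma(y_1-g)\,\bar q(u)\,\Pi(s,dg\,du)$. We obtain $\omega(y)\le C(1+|y_1|)+\frac12\omega(y_2,\dots,y_j)$, and hence

$$\omega(y)\le C\sum_t2^{-t}(1+|y_t|).\tag{13}$$

By Cauchy–Schwarz, the sum of $\omega$ over any $n$ distinct suffixes of $y$ is at most $C(n+\sqrt n\|y\|)$.

(a) Both $f(y,y')/f(y)$ and $f(y')$ are averages of $f(y'|s)$. Their ratio therefore lies within $e^{\pm\omega(y')}$. Apply this at each cut.

(b) The integral is at most $E[e^{\omega(y)}\,|\,S(1)=s]$. This is bounded, by (13) and $|y_t|\le R+|\eta(t)|$.

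(c) The same bound on $|y_t|$ gives $Ee^{c\|y\|^2}\le C^j$, which proves the first claim. It also gives $EZ_n^2\le e^{C\Lambda}$ and $\Pr(\mathcal B^c)\le e^{(C-cC_2)\Lambda}$. Apply Cauchy–Schwarz and take $C_2$ large. The bound on $\mathcal B$ is immediate.

(d) We use the standard conditional chain argument [5]. Given $y$, with or without $y^0$, the states $S(1),\dots,S(j+1)$ form a Markov chain whose transitions do not depend on $y^0$.

The $t$-th transition density is a mixture of the densities $\phi_p(\cdot-u)$, reweighted by $f(y_{t+1},\dots,y_j|\cdot)$. By (2) it is at least $ce^{-\omega_t}\nu_0$, where $\omega_t=\omega(y_{t+1},\dots,y_j)$. The two conditional laws of $S(j+1)$ are therefore within total variation $\exp(-c\sum_te^{-\omega_t})$.

Here $\sum_t\omega_t\le Cj$, so Jensen's inequality gives $\sum_te^{-\omega_t}\ge cj$. Since $|g|\le R$, the claim follows. □

Parts (c) and (d) imply that, uniformly over pairs of models,

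$$\big|\sqrt\Delta-\sqrt{\Delta_j}\big|\le Ce^{-cj}.\tag{14}$$

**Lemma 2.** *Let $\lambda$ be a probability density on $\mathbb R^b$ with $\lambda\ge f/2$. For $\delta<c$, $n\ge C_0\,\hat p(\delta)$ and all $j\ge1$,*

$$\|\mathcal F_j\xi\|_\lambda^2\le C^j\big(\|\mathcal F_n\xi\|_\lambda^2+\delta\|\xi\|^2\big),\qquad\|\mathcal F_j\|_{HS}\le C^j .$$

*The same bounds hold for $\mathcal P_j$. They also hold for the operators $\mathcal F_j$ built from $M\oplus M'$ and $v\oplus v$ for two models, provided $\lambda\ge\max(f,f')/2$. The constants do not depend on $b$.*

**Proof of Lemma 2**

Cauchy–Schwarz in $s$ and Lemma 1(b) give

$$\int M(w)_{\alpha\beta}^2\,\frac{dw}{\lambda(w)}\le\frac{R^{2|\beta|}}{\sqrt{\alpha!\,\beta!}}\iint\phi_p(s)\frac{f(w|s)^2}{\lambda(w)}\,dw\,ds\le\frac{CR^{2|\beta|}}{\sqrt{\alpha!\,\beta!}} .$$

The sum over all $\alpha,\beta$ is at most $C$, which gives the Hilbert–Schmidt bounds. Since $\alpha!\ge|\alpha|!/p^{|\alpha|}$, the sum over pairs with $\max(|\alpha|,|\beta|)\ge m$ is at most $Ce^{-\gamma}$, where $\gamma=\frac14m\log m$.

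Let $P$ project on the coordinates with $|\alpha|<m$, so that its rank is at most $m^p$. For a small enough constant $t\le1/2$, the map

$$\Phi(X)=t\int M(w)XM(w)^T\frac{dw}{\lambda(w)}$$

satisfies $\Phi(I)\le\frac12(P+e^{-\gamma}(I-P))$.

Let $Q_j=\mathcal F_j^T\mathcal F_j$, so that $\Phi^j(vv^T)=t^jQ_j$. The $Q_j$ increase with $j$, because $\mathcal F_j\xi$ is a marginal of $\mathcal F_{j+1}\xi$. Put

$$Q=\sum_{j\ge0}\Phi^j(vv^T+\delta I).$$

Then $\delta I\le Q\le CI$ and $\Phi(Q)\le Q$, and $Q-\delta I$ is compact.

Take $m=\lceil\hat p(\delta)^{1/p}\rceil$. Theorem 3, applied to a multiple of $Q$, gives $\sum_j\Phi^j(Q)\le C\hat p(\delta)Q$. The terms of this sum decrease, so $\Phi^n(Q)\le Q/2$ once $C_0$ is large. Therefore

$$Q=\sum_{j<n}\Phi^j(vv^T+\delta I)+\Phi^n(Q)\le2Q_n+2\delta I+\tfrac12Q .$$

It follows that $t^jQ_j\le Q\le4(Q_n+\delta I)$, which is the claim.

For $\mathcal P_j$, replace $(M,v)$ by $(M^T,a)$ and integrate out the first block. For the direct sum, the same proof applies with the rank of $P$ doubled. □

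**Lemma 3.** *Let $W(z,x)>0$ be a density on $\mathbb R^{L-1}\times\mathbb R$ with marginal $W(z)$, such that $\int x^2W(z,x)\,dx\le CW(z)$. Given $\tilde f$, let $\tilde\mu(z)=\int x\tilde f\,dx/\int\tilde f\,dx$, taken as $0$ if the denominator vanishes. Then for every $D\ge1$,*

$$E\min\{1,(\tilde\mu-\mu)^2\}\le CD\int\frac{(\tilde f-f)^2}W+\Pr\big(W(z)>Df(z)\big).$$

**Proof of Lemma 3**

Put $e(z)=f(z)^{-1}\int(1+|x|)\,|\tilde f-f|\,dx$. If $e\le1/2$, then $\int\tilde f\,dx\ge f(z)/2$, and

$$|\tilde\mu-\mu|=\Big|\int(x-\mu)(\tilde f-f)\,dx\Big|\Big/\int\tilde f\,dx\le Ce .$$

So $\min\{1,|\tilde\mu-\mu|\}\le Ce$ in all cases. By Cauchy–Schwarz,

$$e(z)^2f(z)\le C\,\frac{W(z)}{f(z)}\int\frac{(\tilde f-f)^2}{W}\,dx .$$

Integrate this over $\{W(z)\le Df(z)\}$. □

The moment condition holds for $W=\lambda^{\otimes j}$ whenever $\lambda$ is an average of block densities of models in $\mathcal M$. Indeed, every conditional second moment of the last sample is then at most $R^2+\sigma^2$.

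**Lemma 4.** *Use the parameters (3), let $\lambda$ be the true block density, and suppose the training windows are independent. Call a cell of $\mathbb R^b$ active if it is one of the block factors of an occupied leaf. For large $N$, with probability at least $1-1/N$,*

$$\lambda/3\le\hat\lambda\le3\lambda\ \text{ on active cells},\qquad\|\hat f_3-f_3\|_\lambda^2\le\Lambda^{19\ell}/N .$$

**Proof of Lemma 4**

On $[-\Lambda,\Lambda]^j$, each partial derivative of $\log f$ is at most $(\Lambda+R)/\sigma^2$ in absolute value. Hence $\lambda$, $f_3$ and $W=\lambda^{\otimes3n}$ vary by a factor $1+o(1)$ on each cell.

Let $\psi$ be supported on a cell of probability $\pi$. By Bernstein's inequality, except with probability $2e^{-3\Lambda}$,

$$|\bar\psi-E\psi|\le\|\psi\|_\infty\big(\sqrt{6\pi\Lambda/N_1}+3\Lambda/N_1\big).\tag{15}$$

There are $N^{o(1)}$ basis functions, leaf indicators and first block indicators in all. So we may assume (15) for every one of them.

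Occupied leaves then have $N_1\pi\ge\Lambda^2/2$, and unoccupied leaves have $N_1\pi\le2\Lambda^2$. By stationarity, active cells also have $N_1\pi\ge\Lambda^2/2$. Their counts thus have relative error $o(1)$, which proves the first assertion.

By Lemma 1, $f_3/W\le Z_{3n}$, and on $\mathcal B$ this is at most $D_0=e^{C\sqrt{n\Lambda}}=\Lambda^{o(\ell)}$. There are three contributions to the squared error.

*Discarded region.* The complement of the occupied leaves has probability at most $(2\Lambda^4)^{3\ell}\,2\Lambda^2/N_1+e^{-2\Lambda}$. By Lemma 1(c), the integral of $f_3^2/W$ over it is at most $\Lambda^{13\ell}/N$.

*Sampling error.* An occupied leaf has probability $\pi>e^{-2\Lambda}$, so it meets $\mathcal B$. If $V$ is its volume, then $W\ge\pi/(4D_0V)$ throughout the leaf. Each of its $\Lambda^{3\ell}$ basis functions has $\|\psi\|_\infty^2\le(2\Lambda)^{3\ell}/V$. By (15), the leaf contributes at most $CD_0(2\Lambda^2)^{3\ell}\Lambda/N_1$. The sum over all leaves is at most $\Lambda^{(18+o(1))\ell}/N$.

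*Bias.* On a complex disc of radius $1/\Lambda$ centered in $[-\Lambda,\Lambda]$, the modulus of $\phi_\sigma(\cdot-g)$ changes by a bounded factor. By Cauchy's estimates, its Taylor polynomial of degree $\Lambda-1$ has relative error at most $C\Lambda^{-2\Lambda}$ on an interval of the partition.

Taking products and averaging over $g(1),\dots,g(3\ell)$ gives, on each leaf, a polynomial within relative error $1/N$ of $f_3$. The Legendre projection is at least as close in $L^2$. So the total squared bias is at most $CD_0/N^2$.

Adding the three contributions proves the lemma. □

**Proof of Theorem 1**

(a) Put $\Lambda=\log(1/\delta)$ and $n=\lceil C_0\hat p(\delta)\rceil$. Let $b\ge2$ be a constant to be chosen, and take $C_\epsilon=2C_0b$. For small $\delta$ we have $nb\le\min(\ell,\Lambda)$. Let $\lambda=(f+f')/2$ on $\mathbb R^b$.

On windows of $n$ blocks, Lemma 1(a) gives $(\sqrt f+\sqrt{f'})^2\le2^{n+2}Z_n\lambda^{\otimes n}$. Use the Hellinger bound on $\mathcal B$, and Lemma 1(c) for both models outside it. On such windows this gives

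$$\|f-f'\|_\lambda^2\le2^{n+2}\big(e^{C\sqrt{n\Lambda}}\,\delta+2\delta^2\big)=\delta\,e^{o(\Lambda)}.$$

Choose $L=jb$ of order $\Lambda$, large enough that the right side of (14), for windows of length $L-1$, is at most $\delta$. Apply Lemma 2 to the direct sum, with $\xi=(a,-a')$. By (7), on windows of length $L$,

$$\|f-f'\|_\lambda^2\le\delta\exp\big(C\Lambda/b+o(\Lambda)\big).$$

Now apply Lemma 3 with $W=\lambda^{\otimes j}$ and $\tilde f=f'$. For a window of length at most $b$,

$$\Pr\nolimits_\theta(f'>4f)\le\int(\sqrt{f'}-\sqrt f)^2\le\delta .$$

Combining this with Lemma 1(a) and (c), except with probability $j\delta+e^{-(L-1)}$ we have

$$W(z)\le3^jZ_j(z)f(z)\le e^{C\Lambda/\sqrt b}f(z).$$

Lemma 3, the bound $|\mu-\mu'|\le2R$, and (14) now give

$$\Delta\le\delta\exp\big(C\Lambda/\sqrt b+o(\Lambda)\big).$$

Here $C$ does not depend on $b$. Choosing $b\ge(2C/\epsilon)^2$ proves (a).

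(b) In Section 5, take the largest $m$ for which the right side of (9) is at least $2\delta^\epsilon$. Then $r-1\ge c_\epsilon\hat p(\delta)$. It remains to approximate the two randomized models by smooth ones.

Given a kernel $\Pi$, cut a large cube of $\mathbb R^p$ into small cubes. Divide each small cube among finitely many values $(g,u)$, in proportions that approximate the average of $\Pi(s,\cdot)$ over it. Assign the value $0$ elsewhere, and mollify on a still smaller scale. This gives a sequence of $C^\infty$ maps, obeying the same bounds, such that for every continuous $q$ and every $u$,

$$\int\phi_p(s-u)\,q(G(s),F(s))\,ds\longrightarrow\int\phi_p(s-u)\Big(\int q\,d\Pi(s,\cdot)\Big)ds .$$

The conditional density of $(x(t),S(t+1))$ given $U(t)=u$ is an integral of this form. It therefore converges pointwise, and in $L^1$ by Scheffé's lemma. These densities are equicontinuous in $u$ for the $L^1$ norm. So the largest $L^1$ error $e$ over $\|u\|\le R$ tends to zero.

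Start both models from the same value of $U$, $i$ steps before a window of length $j$, and exchange the kernels one step at a time. Everything after step $t$ depends on that step only through $S(t+1)$. By (2), the stationary window densities differ in $L^1$ by at most $(i+j)e+4(1-c)^i$. Thus all window densities converge in $L^1$.

Second moments are uniformly bounded and the limiting densities are positive. So the bounded predictors converge locally in measure. It follows that $H_{r-1}^2$ and each $\Delta_j$ converge, and by (14) so does $\Delta$. A late enough pair of approximations proves (b). □

**Proof of Theorem 2**

The training windows and the final window $z$ are separated by gaps of at least $\Lambda^2$ samples. By (2), they can be replaced by independent windows except with probability $N(1-c)^{\Lambda^2}\le1/N$. We make this replacement and condition on training data that satisfy Lemma 4.

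Off the active cells, redefine $\hat\lambda$ to equal the true block density $\lambda$. This does not affect the algorithm. Indeed, $\hat f_2$ and $\hat f_3$ are supported on products of active cells, and $\hat A$ annihilates functions supported elsewhere.

The norms $\|\cdot\|_{\hat\lambda}$ and $\|\cdot\|_\lambda$ now differ by a factor of at most $3^{n/2}$ per segment. We work with $\|\cdot\|_{\hat\lambda}$, and regard (4) as an identity between finite rank operators on the full weighted $L^2$ spaces. By Lemma 4 and marginalization,

$$\|\hat f_2-f_2\|\le\tau,\qquad\|\hat f_3-f_3\|\le\tau .$$

*Step 1: the true densities satisfy two recurrences.* Let $\delta=e^{-\Lambda}$, so that $\sqrt\delta\le\tau$. For large $N$ we have $n\ge C_0\hat p(\delta)$. By Lemma 2, the map $(\mathcal F_n\xi,\sqrt\delta\,\xi)\mapsto\mathcal F_{2n}\xi$ has norm at most $C^n$. Extend it by zero on the orthogonal complement of its domain, and do the same for the past. We obtain

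$$\mathcal F_{2n}=A\mathcal F_n+\sqrt\delta\,E,\qquad\mathcal P_{2n}=B\mathcal P_n+\sqrt\delta\,E',$$

where $A,B,E,E'$ have norms at most $C^n$.

By (7), $f_{i+j}=\sum_\alpha\mathcal P_{in}e_\alpha\otimes\mathcal F_{jn}e_\alpha$. In general $\|\sum_\alpha Xe_\alpha\otimes X'e_\alpha\|\le\|X\|\,\|X'\|_{HS}$, and the roles of $X$ and $X'$ may be exchanged. Hence, for some $K=C^n\ge1$, we have $\|A\|,\|B\|\le K$ and

$$\|f_3-(I\otimes A)f_2\|\le K\tau,\qquad\|f_{j+1}-(B\otimes I)f_j\|\le K^j\tau\quad(j\ge2).\tag{16}$$

Here $B$ acts on the first segment.

*Step 2: the fitted recurrence is accurate on short windows.* By (16), $\mathbf H_3=A\mathbf H_2+E_0$ with $\|E_0\|_{HS}\le3K\tau$. Substituting in (4), and using $s/(s^2+\tau^2)\le1/(2\tau)$, gives $\|\hat A\|\le3K$. Moreover,

$$\mathbf H_3-\hat A\mathbf H_2=(A\mathbf H_2+E_0)\,\tau^2(\mathbf H_2^T\mathbf H_2+\tau^2I)^{-1}.$$

The Hilbert–Schmidt norm of this operator is at most $\frac12K\tau\sqrt{\dim\mathcal V}+3K\tau$. So the residuals $r_j=f_{j+1}-(I\otimes\hat A)f_j$ satisfy

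$$\|r_2\|\le\tau':=8K\tau\sqrt{\dim\mathcal V}.$$

*Step 3: it is accurate on long windows.* For $j\ge2$, the operators $B$ and $\hat A$ act on different segments of $f_j$, so they commute. Therefore

$$r_{j+1}-(B\otimes I)r_j=\big[f_{j+2}-(B\otimes I)f_{j+1}\big]-(I\otimes\hat A)\big[f_{j+1}-(B\otimes I)f_j\big].$$

By (16), $\|r_{j+1}\|\le K\|r_j\|+4K^{j+1}\tau$. Induction gives $\|r_j\|\le4jK^j\tau'$.

We also have

$$f_{j+1}-\tilde f_{j+1}=r_j+(I\otimes\hat A)(f_j-\tilde f_j).$$

Iterate this up to $k$ segments and return to the norm $\|\cdot\|_\lambda$. Since $nk=o(\ell)$,

$$\|f_k-\tilde f_k\|_\lambda\le C^{nk}\tau'\le\Lambda^{13\ell}N^{-1/2}.\tag{17}$$

*Step 4: from the density to the predictor.* Let $W=\lambda^{\otimes nk}$. By Lemma 1(a) and (c), except with probability $e^{-(L-1)}$,

$$W(z)/f(z)\le e^{CL/\sqrt b}=e^{C\ell\sqrt\kappa}\le\Lambda^\ell .$$

Because of clipping, $(\hat x-\mu(z))^2\le4\Lambda^2\min\{1,(\tilde\mu(z)-\mu(z))^2\}$, where $\tilde\mu$ is the ratio (5). Combine Lemma 3 with (17), and restore the two exceptional events of probability at most $1/N$. This gives

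$$E(\hat x-\mu(z))^2\le C\Lambda^2\,\Lambda^{27\ell}/N .$$

By Lemma 1(c) and (d), replacing $\mu(z)$ by $\mu(x(1),\dots,x(N))$ introduces a mean square error of at most $Ce^{-cL}\le1/N$. By orthogonality, the excess MSE equals $E(\hat x-\mu(x(1),\dots,x(N)))^2$. It is therefore at most $\Lambda^{28\ell}/N$, and (6) completes the proof. □

## References

[1] W. N. Anderson, R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, pp. 576–594, 1969.

[2] T. Ando, "Concavity of certain maps on positive definite matrices and applications to Hadamard products," *Linear Algebra Appl.*, vol. 26, pp. 203–241, 1979.

[3] J. Bochi, "Inequalities for numerical invariants of sets of matrices," *Linear Algebra Appl.*, vol. 368, pp. 71–81, 2003.

[4] M. Braverman, A. Grigo, C. Rojas, "Noise vs computational intractability in dynamics," *Proc. Innovations in Theoretical Computer Science*, 2012.

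[5] O. Cappé, E. Moulines, T. Rydén, *Inference in Hidden Markov Models*, Springer, 2005.

[6] M. Casdagli, S. Eubank, J. D. Farmer, J. Gibson, "State space reconstruction in the presence of noise," *Physica D*, vol. 51, pp. 52–98, 1991.

[7] E. Dogariu, A. Brahmbhatt, E. Hazan, "Universal learning of nonlinear dynamics," arXiv:2508.11990, 2025.

[8] J. D. Farmer, J. J. Sidorowich, "Predicting chaotic time series," *Phys. Rev. Lett.*, vol. 59, pp. 845–848, 1987.

[9] Y. Han, T. Jiang, Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454, 2024.

[10] A. Hefny, C. Downey, G. Gordon, "Supervised learning for dynamical system learning," arXiv:1505.05310, 2015.

[11] D. Hsu, S. M. Kakade, T. Zhang, "A spectral algorithm for learning hidden Markov models," *J. Comput. System Sci.*, vol. 78, pp. 1460–1480, 2012.

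[12] H. Jaeger, "Observable operator models for discrete stochastic time series," *Neural Computation*, vol. 12, pp. 1371–1398, 2000.

[13] K. Kandasamy, M. Al-Shedivat, E. P. Xing, "Learning HMMs with nonparametric emissions via spectral decompositions of continuous matrices," arXiv:1609.06390, 2016.

[14] O. Michel, A. Hero, A. E. Badel, "Tree structured non-linear signal modeling and prediction," *IEEE Trans. Signal Processing*, vol. 47, 1999.

[15] E. Mossel, S. Roch, "Learning nonsingular phylogenies and hidden Markov models," *Proc. ACM Symp. Theory of Computing*, 2005.

[16] A. Paz, *Introduction to Probabilistic Automata*, Academic Press, 1971.

[17] V. Sharan, S. Kakade, P. Liang, G. Valiant, "Prediction with a short memory," *Proc. ACM Symp. Theory of Computing*, 2018.

[18] J. Stark, D. S. Broomhead, M. E. Davies, J. Huke, "Delay embeddings for forced systems. II. Stochastic forcing," *J. Nonlinear Sci.*, vol. 13, pp. 519–577, 2003.

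[19] F. Takens, "Detecting strange attractors in turbulence," *Lecture Notes in Mathematics*, vol. 898, pp. 366–381, 1981.

[20] M. Wieck-Sosa, C. R. Shalizi, "Dynamic models with $p$ parameters are identified by $2p+1$ random features," arXiv:2607.16035, 2026.
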